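# Closure Properties, Polynomial Uniform Convergence and Polynomial-Sample Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

Under fixed distributions on $\{0,1\}^n$, a family of concept classes can be polynomial-sample learnable without being polynomially uniformly convergent. We determine exactly which closure properties rule this out. Let $\Omega$ be any set of operations on a fixed finite set of labels, applied to concepts pointwise. The two notions coincide for all $\Omega$-closed classes and all distributions if and only if the compositions of $\Omega$ have unbounded sensitivity at every constant input, towards every other label. Otherwise there is an exponential gap.

For Boolean concepts the condition says that $\Omega$ generates $x\oplus y\oplus z$ or both AND and OR, so it covers the monotone concepts of every partial order. In the Boolean case we also determine when learnability forces every consistent algorithm with hypotheses in the class to learn. Finally, with no closure assumption, we prove that polynomial uniform convergence on $\{0,1\}^n$ is equivalent to polynomial bracketing entropy.

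## 1 Introduction

In the *PAC model* of Valiant [Va84], a learner sees the values of an unknown target concept at points drawn independently from a distribution $P$. The target belongs to a known class, and the learner must return a hypothesis that is probably close to it. We are concerned with the number of examples this requires, and not with running time.

When $P$ is arbitrary, one theorem governs Boolean concepts. A class is learnable exactly when the relative frequencies of its events converge uniformly, and then any concept of the class that is consistent with the sample is a good hypothesis [VaCh71], [BlEhHaWa89].

When $P$ is fixed, these properties come apart. Benedek and Itai [BeIt91] characterized learnability by $\epsilon$-covers. Uniform convergence depends instead on how the class shatters random samples [VaCh71], [Ta87]. Bertoni, Campadelli, Morpurgo and Panizza [BeCaMoPa92] introduced *polynomial uniform convergence* on the domains $\{0,1\}^n$ and showed that it is strictly stronger than polynomial-sample learnability. Their counterexample is the class of sets with at most $2^{n/2}$ points, under the uniform distribution.

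That class is closed under intersection but not under union. Is this an accident? Which structural properties of a class restore the equivalence under every distribution?

Closure under pointwise operations is a natural way to describe structure, because classes defined by constraints have it. Monotone concepts are closed under AND and OR, solutions of linear equations under $x\oplus y\oplus z$, solutions of 2-clauses under majority, and solutions of Horn clauses under AND. The question needs the finite domains of [BeCaMoPa92]. On $[0,1]$ with the uniform distribution, the finite and cofinite sets are closed under *all* Boolean operations and are learnable from one example, yet uniform convergence fails.

In this paper we answer the question for every set $\Omega$ of operations on a finite label set. Call $\Omega$ *sensitive* if, for all labels $b\ne a$, its compositions can have arbitrarily many arguments in which a single change from $b$ to $a$ alters the value at $(b,\dots,b)$.

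If $\Omega$ is sensitive, every polynomial-sample learnable $\Omega$-closed family is polynomially uniformly convergent. It is even learnable reliably, by hypotheses that seldom abstain and never err. If $\Omega$ is not sensitive, some learnable $\Omega$-closed family needs exponentially many examples for uniform convergence.

For Boolean concepts we obtain the following table. All notions refer to polynomial sample size. "Solid" means that every consistent concept of the class is a good hypothesis, and "yes" means that the implication holds for all $\Omega$-closed families and all distributions.

| $\Omega$ | learnable $\Rightarrow$ solid | solid $\Rightarrow$ uniform convergence | uniform convergence $\Rightarrow$ reliable |
|---|---|---|---|
| I. generates $x\oplus y\oplus z$, or both AND and OR | yes | yes | yes |
| II. neither I nor III (e.g. majority) | yes | no | no |
| III. only conjunctions, only disjunctions, or only unary operations (constants allowed) | no | no | no |

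The positive results are quantitative. Covers at accuracy of order $\epsilon/(n+\log(1/\epsilon))$ control uniform convergence at accuracy $\epsilon$. For constant $\epsilon$ the factor $n$ is optimal, already for monotone classes.

We also identify the gap between the two notions for arbitrary classes. Learnability means few covering concepts, and polynomial uniform convergence means few *brackets*. Bracketing is a classical sufficient condition for uniform convergence, but for a single distribution on an infinite domain it is not necessary [Du99]. Van Handel [Ha13] proved a qualitative converse for classes that converge under every distribution. Ours concerns one distribution on $\{0,1\}^n$ and has polynomial bounds.

Closure operations have been used to classify learning problems in [DaJe03] and [IdMaMcVaWi10]. There each concept is a closed relation, and the issue is efficient learning without a fixed distribution. Here the class itself is closed. We know of no earlier classification of the present kind.

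Section 2 gives the definitions. Section 3 treats arbitrary classes, and Section 4 proves the main theorem on closed classes. Section 5 completes the picture for Boolean concepts.

**Notation.** We write $\#S$ for the size of a set $S$, $\log$ and $\ln$ for the binary and natural logarithms, and $\wedge,\vee,\oplus$ for AND, OR and exclusive or.

## 2 Preliminary Definitions and Results

Fix a set $A$ of $\kappa\ge2$ labels, with $\kappa$ finite. A *family* is a sequence $\{\langle X_n,P_n,F_n\rangle\}_{n\ge1}$, where $X_n=\{0,1\}^n$, $P_n$ is a distribution on $X_n$, and $F_n$ is a nonempty class of functions $X_n\to A$. We drop the subscript when $n$ is fixed. The distance between two functions is $d(f,g)=P\{f\neq g\}$.

For a $t$-sample $\underline x=(x_1,\dots,x_t)$ drawn from $P$, let $\nu$ denote relative frequency in $\underline x$. Put
$$\pi(\underline x)=\max_{f\in F,\;y\in A}\bigl|\nu\{f=y\}-P\{f=y\}\bigr|,\qquad U(t)=\mathrm E\,\pi(\underline x).$$

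Let $N(\epsilon)$ be the least size of an $\epsilon$-*cover*, that is, a set of functions such that each $f\in F$ is within distance $\epsilon$ of one of them.

A *bracket* is a function $\beta:X\to A\cup\{*\}$. Its *width* is $P\{\beta=*\}$. It *contains* $f$ if $f(x)=\beta(x)$ whenever $\beta(x)\ne*$. Let $N_{[\,]}(\epsilon)$ be the least number of brackets of width at most $\epsilon$ that together contain $F$.

**Definition 2.1** *We consider five conditions on a family. "With polynomial samples" means that the stated event has probability at least $1-\delta$, for every target in $F_n$, whenever $t$ exceeds a fixed polynomial in $n,1/\epsilon,1/\delta$.*

C1. (Reliable learnability [RiSl88].) *With polynomial samples, the set of points at which some two consistent concepts of $F_n$ disagree has probability at most $\epsilon$.*

C2. (Polynomial bracketing entropy.) *$\log N_{[\,]}(\epsilon)$ is bounded by a polynomial in $n,1/\epsilon$.*

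C3. (Polynomial uniform convergence [BeCaMoPa92].) *With polynomial samples, $\pi(\underline x)\le\epsilon$.*

C4. (Solid learnability [BeBeMa89].) *With polynomial samples, every consistent concept of $F_n$ is within distance $\epsilon$ of the target.*

C5. (Polynomial-sample learnability.) *With polynomial samples, some algorithm, which may depend on $P_n$, returns a function within distance $\epsilon$ of the target.*

By Markov's inequality, each of C1, C3, C4 and C5 can equivalently be stated in expectation. For instance, C3 says that $U(t)\le\epsilon$ whenever $t$ exceeds a polynomial in $n,1/\epsilon$.

For Boolean concepts, C5 holds if and only if $\log N(\epsilon)$ is bounded by a polynomial in $n,1/\epsilon$ [BeIt91]. For other label sets we need only one direction, whose proof is the same.

**Lemma 2.1** *If an algorithm attains error at most $\epsilon$ from $t$ examples with probability at least $1/2$ on every target, then $N(2\epsilon)\le2\kappa^t$.*

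**Proof.** Take a maximal set of concepts with pairwise distances greater than $2\epsilon$. It is a $2\epsilon$-cover. For some fixed sample points and random bits, the algorithm succeeds on at least half of these concepts. It then has at most $\kappa^t$ outputs, and each serves at most one of them. □

**Lemma 2.2** *Fix a set of $K$ brackets. As functions of the sample, choose a concept $g$ attaining the maximum in $\pi(\underline x)$ and a bracket $\beta$ from the set. Then*
$$U(t)\le\Pr\{\beta\text{ does not contain }g\}+\mathrm E\,\mathrm{width}(\beta)+\sqrt{\frac{2\ln(2(\kappa+1)K)}{t}} .$$

**Proof.** The brackets have at most $(\kappa+1)K$ level sets. Let $Z$ be the largest deviation between frequency and probability over these sets. Hoeffding's maximal inequality gives $\mathrm EZ\le\sqrt{\ln(2(\kappa+1)K)/(2t)}$.

If $\beta$ contains $g$, then $\{g=y\}$ is the disjoint union of $\{\beta=y\}$ and a subset of $\{\beta=*\}$. The frequency and probability of that subset both lie in $[0,\mathrm{width}(\beta)+Z]$. Hence $\pi\le\mathrm{width}(\beta)+2Z$. Otherwise we use $\pi\le1$. □

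**Lemma 2.3** *For every family, C1 $\Rightarrow$ C2 $\Rightarrow$ C3 and C2 $\Rightarrow$ C4 $\Rightarrow$ C5.*

**Proof.** Under C1, every concept has a labelled $t$-sample whose consistent concepts all lie in one bracket of width at most $\epsilon$. There are at most $(\kappa2^n)^t$ labelled samples, so C2 holds. C2 implies C3 by Lemma 2.2.

If $g$ has distance greater than $2\epsilon$ from the target $f$, a bracket of width at most $\epsilon$ containing $g$ contradicts $f$ on a set of probability greater than $\epsilon$. The sample misses one of these sets with probability at most $N_{[\,]}(\epsilon)e^{-\epsilon t}$. Thus C2 implies C4, which clearly implies C5. □

An *operation* is a map $p:A^k\to A$ with $k\ge1$. It acts on concepts by $p(f_1,\dots,f_k)(x)=p(f_1(x),\dots,f_k(x))$. A class is $\Omega$-*closed* if it is closed under each operation of the set $\Omega$, and a family is $\Omega$-closed if all its classes are. Such a class is also closed under the *clone* $[\Omega]$, the set of operations obtained from $\Omega$ and the projections by composition.

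**Definition 2.2** *Let $b\ne a$ and $z$ be labels. A $(b,a,k)$-detector with anchor $z$ is an operation $p$ with $k+1$ arguments such that the value $p(z,b,\dots,b)$ changes whenever exactly one of the last $k$ arguments is changed to $a$.*

*The set $\Omega$ is sensitive if $[\Omega]$ contains a $(b,a,k)$-detector with anchor $b$ for all $b\ne a$ and all $k$. It is weakly sensitive if the same holds with anchor $a$.*

This agrees with the description in the introduction, since all the remaining arguments of an operation can be identified with the anchor.

The operations of any finite lattice form a sensitive set: use joins if $a\not\le b$, and meets if $a<b$. So does any operation satisfying $m(x,y,y)=m(y,y,x)=x$, such as $xy^{-1}z$ in a group. Its detectors are $p_1=x_1$ and $p_{j+1}=m(p_j,x_0,x_{j+1})$.

## 3 Polynomial uniform convergence: arbitrary classes

In this section we prove that C3 implies C2. We assign to each concept a short list of its values that determines a bracket containing it. This is the idea of the container method [BaMoSa15], [SaTh15], [CaSa24]. The use of a potential on the set of consistent concepts follows Littlestone [Li88] and, under a known distribution, Goel, Hanneke, Moran and Shetty [GoHaMoSh23].

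Let $y_1,y_2,\dots$ be uniform random labels, independent of each other and of the sample. For nonempty $V\subseteq F$ put
$$m_s(V)=\max_{g\in V}\#\{i\le s\mid g(x_i)=y_i\},\qquad R_s(V)=\mathrm E\,m_s(V)-s/\kappa .$$
The quantity $R_s(V)$ is nonnegative, nondecreasing in $V$ and in $s$, and subadditive in $s$. Let
$$W(t)=2U(t)+t^{-1/2}.$$

**Lemma 3.1** $R_t(F)\le\kappa t\,W(t)/2$.

**Proof.** With $\xi_{i,y}=\mathbf 1[y_i=y]-1/\kappa$ we have
$$R_t(F)\le\sum_{y\in A}\mathrm E\max_{g\in F}\sum_{i\le t}\xi_{i,y}\,\mathbf 1[g(x_i)=y].$$
Fix $y$ and write $\mathbf 1[g(x_i)=y]=z_i(g)+P\{g=y\}$. The second term contributes at most $\mathrm E|\sum_i\xi_{i,y}|\le\sqrt t/2$.

The $z_i(g)$ are centered, so Jensen's inequality gives $\mathrm E\max_g|\sum_{i\in I}z_i(g)|\le tU(t)$ for each fixed $I\subseteq\{1,\dots,t\}$. For $I=\{i\mid y_i=y\}$,
$$\sum_i\xi_{i,y}z_i(g)=\Bigl(1-\frac1\kappa\Bigr)\sum_{i\in I}z_i(g)-\frac1\kappa\sum_{i\notin I}z_i(g).$$
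Conditioning on the labels, we see that the first term contributes at most $tU(t)$. □

**Lemma 3.2** *For every class $F$ and every $t\ge1$,*
$$\log N_{[\,]}\bigl(2\kappa^2W(t)\bigr)\le4\kappa t\,W(t)\log(\kappa2^n+1).$$

**Proof.** Let $s$ be an independent random integer with $\Pr\{s=j\}=\frac1{t+1}(\frac t{t+1})^j$ for $j\ge0$. Its mean is $t$. Define $\Phi(V)=\mathrm E\,R_s(V)$. Since $R_j(F)\le(1+j/t)R_t(F)$, Lemma 3.1 gives
$$0\le\Phi(V)\le\Phi(F)\le\kappa t\,W(t).\tag{1}$$

Let $V_{x,y}=\{g\in V\mid g(x)=y\}$. Call $y$ *optimal at $x$* if $V_{x,y}\neq\emptyset$ and $m_s(V_{x,y})=m_s(V)$. Let $J(x)\ge1$ be the random number of optimal labels.

We have $m_{s+1}(V)=m_s(V)+1$ if $y_{s+1}$ is optimal at $x_{s+1}$, and $m_{s+1}(V)=m_s(V)$ otherwise. Also $R_0=0$, so the geometric law gives $\mathrm E\,R_{s+1}(V)=(1+1/t)\Phi(V)$. Therefore
$$\sum_xP(x)\,\mathrm E[J(x)-1]=\kappa\Phi(V)/t\le\kappa^2W(t).\tag{2}$$

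Call $y$ *cheap at $x$* if $V_{x,y}\neq\emptyset$ and $\Phi(V_{x,y})>\Phi(V)-1/4$. This notion is not random. Since $m_s(V)-m_s(V_{x,y})$ is a nonnegative integer, a cheap label is optimal with probability greater than $3/4$. If two labels are cheap at $x$, then $\mathrm E[J(x)-1]\ge1/2$. By (2), such points have total probability at most $2\kappa^2W(t)$.

Define a bracket $\beta_V$ that equals $*$ at these points. Elsewhere it equals the cheap label if there is one, and a fixed label if there is none.

Given $f\in F$, start with $V=F$. As long as $f(x)$ is not cheap at some $x$, replace $V$ by $V_{x,f(x)}$. Each step keeps $f$ in $V$ and lowers $\Phi$ by at least $1/4$. By (1) the process stops within $4\kappa tW(t)$ steps, and then $\beta_V$ contains $f$. The final $V$ is determined by the list of pairs $(x,f(x))$ used. Counting these lists proves the lemma. □

**Theorem 3.1** *A family is polynomially uniformly convergent if and only if it has polynomial bracketing entropy. Thus, for every family,*
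$$\mathrm{C1}\Rightarrow\mathrm{C2}\Leftrightarrow\mathrm{C3}\Rightarrow\mathrm{C4}\Rightarrow\mathrm{C5}.$$

**Proof.** Under C3, some $t$ polynomial in $n,1/\epsilon$ satisfies $2\kappa^2W(t)\le\epsilon$. Lemma 3.2 then gives C2. The other implications are in Lemma 2.3. □

Some dependence on $n$ in Lemma 3.2 is unavoidable, because classes of VC dimension two can have arbitrarily large bracketing numbers at a fixed width [Ha13].

## 4 Polynomial uniform convergence and polynomial-sample learnability: closed classes

We now turn covers into brackets. A cover may ignore a label that a random concept takes at a point $x$ with a tiny probability, say $1/k$. Suppose, however, that we feed $k$ independent random concepts into a detector. With constant probability exactly one of them takes that label at $x$, and the output changes. The output is again a concept, so the cover must usually record the change. By symmetry it records information about each single input. Repeating this step eliminates the rare labels.

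Isolating one input at random is a device of Valiant and Vazirani [VaVa86]. The symmetry step resembles the direct-sum arguments of communication complexity [BaJaKuSi04].

Let $F$ be $\Omega$-closed and let $0<\epsilon<1$. Put
$$\ell=n+\lceil\log(1/\epsilon)\rceil,\qquad\tau=2^{-\ell},\qquad\alpha=\frac{\epsilon}{48\kappa^3\ell}.\tag{3}$$
Fix an $\alpha$-cover of size $N=N(\alpha)$. For each $h\in F$ fix a member $\hat h$ of the cover with $d(h,\hat h)\le\alpha$.

Let $\lambda$ be any probability distribution on $F$. A *cell* is a nonempty subset $V$ of its support. For $g$ drawn from $\lambda(\cdot\mid V)$, let $b_V(x)$ be the most probable value of $g(x)$, and let $a_V(x)$ be the most probable of the other values. Ties are broken by a fixed rule. Set
$$\rho_V(x)=\lambda\{g(x)\ne b_V(x)\mid V\},\qquad\Psi(V)=\sum_xP(x)\ln\bigl(1+\rho_V(x)/\tau\bigr).$$
Since $\ell\ge2$, we have $0\le\Psi(V)\le\ln(1+2^\ell)\le\ell$. Call $x$ *doubtful* for $V$ if $\rho_V(x)>\tau$.

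The next two lemmas cover two cases at once. The second is needed in Section 5.

(a) $\Omega$ is sensitive. Every point is called *relevant* to $V$.

(b) $A=\{0,1\}$, $\Omega$ is weakly sensitive, and $f\in F$ is fixed. A point $x$ is *relevant* to $V$ if $b_V(x)\ne f(x)$.

Let $D(V)$ be the probability of the set of relevant points with $\tau<\rho_V(x)\le1/2$.

**Lemma 4.1** *In both cases, every cell $V$ can be split into at most $N$ parts so that*
$$\Psi(V)-\mathrm E\,\Psi(V')\ge\frac{D(V)-\epsilon/2}{16\kappa^4\ell},$$
*where $V'$ is the part containing a concept drawn from $\lambda(\cdot\mid V)$.*

**Proof.** We may assume $D(V)>0$. Classify the points counted by $D(V)$ according to the pair $(b_V(x),a_V(x))$ and the power of two $k$ for which
$$\frac1{4k}<\rho_V(x)\le\frac1{2k}.$$
There are at most $\kappa^2\ell$ classes. One of them, $Y$, with parameters $(b,a,k)$, has $P(Y)\ge D(V)/(\kappa^2\ell)$.

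Take a $(b,a,k)$-detector $p\in[\Omega]$, with anchor $z=b$ in case (a) and $z=a$ in case (b). Let $o=p(z,b,\dots,b)$. Draw $g_1,\dots,g_k$ independently from $\lambda(\cdot\mid V)$. In case (a) let $g_0$ be another independent draw. In case (b) let $g_0=f$, which equals $a$ on $Y$. The concept $h=p(g_0,\dots,g_k)$ belongs to $F$. Hence $e(x)=\Pr\{\hat h(x)\ne h(x)\}$ satisfies
$$\sum_xP(x)e(x)\le\alpha.\tag{4}$$

Choose $i$ uniformly from $\{1,\dots,k\}$ and condition on all $g_j$ with $j\ne i$. Then $\hat h$ is a function of $g_i\in V$, and its values split $V$ into at most $N$ parts. We show that this random splitting satisfies the required inequality on average.

*The gain at one point.* Fix the splitting and any point $x$, and write $\rho=\rho_V(x)$. Let $Q=\lambda\{g(x)\ne b_V(x)\mid V'\}$. Then $\mathrm EQ=\rho$ and $\rho_{V'}(x)\le Q$. The expected decrease of $\ln(1+\rho_V(x)/\tau)$ is therefore at least
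$$G(x)=-\mathrm E\ln\Lambda,\qquad\text{where }\Lambda=\frac{\tau+Q}{\tau+\rho}.$$
As $\mathrm E\Lambda=1$, the number $G(x)$ is the relative entropy between the law of $V'$ and that law reweighted by $\Lambda$. In particular $G(x)\ge0$.

Now let $x\in Y$. The event $T=\{\hat h(x)\ne o\}$ is a union of parts. With probabilities taken over $g_i$ alone, put
$$\eta_i=\Pr\{T\mid g_i(x)=b\},\qquad\zeta_i=\Pr\{\text{not }T\mid g_i(x)=a\}.$$
The label $a$ has probability at least $\rho/\kappa$, so $\Pr\{T\mid g_i(x)\ne b\}\ge(1-\zeta_i)/\kappa$. Moreover,
$$\mathrm E[(\Lambda-1)\mathbf 1_T]=\frac{\rho(1-\rho)}{\tau+\rho}\Bigl(\Pr\{T\mid g_i(x)\ne b\}-\eta_i\Bigr).$$
The fraction is at least $1/4$, because $\tau<\rho\le1/2$. Pinsker's inequality states that $G(x)\ge2\bigl(\mathrm E[(\Lambda-1)\mathbf 1_T]\bigr)^2$. Hence
$$G(x)\ge\frac{\max\{0,\,1-\zeta_i-\kappa\eta_i\}^2}{8\kappa^2}\ge\frac{1-2\zeta_i-2\kappa\eta_i}{8\kappa^2}.\tag{5}$$

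*Averaging over the splitting.* Still with $x\in Y$, let $B_i$ be the event that $g_0(x)=z$ and $g_j(x)=b$ for all $j\in\{1,\dots,k\}\setminus\{i\}$. It is independent of $g_i$, and $\Pr(B_i)\ge1-k\rho\ge1/2$.

On $B_i\cap\{g_i(x)=b\}$ we have $h(x)=o$, so the occurrence of $T$ is an error of $\hat h$. Thus
$$\mathrm E[\eta_i\mathbf 1_{B_i}]\le\frac{e(x)}{1-\rho}\le2e(x).$$
On $B_i\cap\{g_i(x)=a\}$ we have $h(x)\ne o$, so the failure of $T$ is an error of $\hat h$. These $k$ events are *disjoint*. Thus
$$\frac1k\sum_{i=1}^k\mathrm E[\zeta_i\mathbf 1_{B_i}]\le\frac{\kappa\,e(x)}{k\rho}\le4\kappa\,e(x).$$
Use (5) on $B_i$ and $G(x)\ge0$ elsewhere. The average of $G(x)$ over the splitting is at least
$$\frac{1/2-8\kappa e(x)-4\kappa e(x)}{8\kappa^2}=\frac{1-24\kappa e(x)}{16\kappa^2}.$$
By (4), and since $G\ge0$ outside $Y$, the average decrease of $\Psi$ is at least
$$\frac{P(Y)-24\kappa\alpha}{16\kappa^2}\ge\frac{D(V)-\epsilon/2}{16\kappa^4\ell}.$$
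Some splitting does at least as well as the average. □

**Lemma 4.2** *In both cases, the support of $\lambda$ has a partition into at most $K=N^{33\kappa^4\ell^2/\epsilon}$ cells with the following properties. If $g$ is drawn from $\lambda$ and $V$ is its cell, then:*

1. $\mathrm E\,d(g,b_V)\le\alpha$;
2. $\mathrm E\,P\{x\mid x\text{ is relevant and doubtful for }V\}\le2\epsilon$;
3. *with probability at least $1-\epsilon$, $g$ agrees with $b_V$ at every point that is not doubtful for $V$.*

**Proof.** Begin with the partition according to $\hat g$. On each cell, $b_V$ minimizes the expected distance to $g$. So property 1 holds for this partition and for all its refinements.

As long as $\mathrm E\,D(V)>\epsilon$, split every cell by Lemma 4.1. Each round multiplies the number of cells by at most $N$ and lowers $\mathrm E\,\Psi(V)$ by at least $\epsilon/(32\kappa^4\ell)$. Since $0\le\Psi\le\ell$, there are at most $32\kappa^4\ell^2/\epsilon$ rounds. This gives the bound on the number of cells.

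At the end $\mathrm E\,D(V)\le\epsilon$. By property 1 and Markov's inequality, the points with $\rho_V(x)>1/2$ have expected probability at most $2\alpha\le\epsilon$. This proves property 2. Property 3 is a union bound over the domain, since $2^n\tau\le\epsilon$. □

**Theorem 4.1** *Let $\Omega$ be sensitive, let $F$ be an $\Omega$-closed class on $\{0,1\}^n$, and let $P$ be any distribution. With $\ell$ and $\alpha$ as in (3), $U(t)\le4\epsilon$ whenever*
$$t\ge\frac{66\kappa^4\ell^2}{\epsilon^3}\bigl(1+\ln N(\alpha)\bigr).\tag{6}$$

**Proof.** For each $t$-sample choose a concept $g$ attaining the maximum in $\pi(\underline x)$. Let $\lambda$ be the law of $g$, and apply Lemma 4.2 in case (a). The partition depends on $\lambda$, but not on the particular sample.

To each cell $V$ assign the bracket that equals $*$ at the doubtful points and $b_V$ elsewhere. Lemma 2.2, applied to the bracket of the cell of $g$, gives
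$$U(t)\le\epsilon+2\epsilon+\sqrt{2\ln(2(\kappa+1)K)/t}\le4\epsilon.\qquad\square$$

**Lemma 4.3** *Let $\Omega$ be sensitive and $F$ be $\Omega$-closed. Fix a target $f$. Let $r$ be the expected probability of the set on which the concepts consistent with $t-1$ examples disagree. Then $r\le\kappa^4W(t)/2$.*

**Proof.** In a $t$-sample, call the index $i$ *free* if some $g_i\in F$ differs from $f$ at $x_i$ and agrees with $f$ at every $x_j$ with $j\ne i$. By symmetry, the expected number of free indices is $tr$.

Let $I$ be a largest set of free indices sharing the same pair $(f(x_i),g_i(x_i))=(b,a)$. Then $\mathrm E\,\#I\ge tr/\kappa^2$. If $I$ is empty, put $h=f$. Otherwise take a $(b,a,\#I)$-detector $p$ with anchor $b$, index its last arguments by $I$, and let $o=p(b,\dots,b)$.

Given the random labels $y_i$ of Section 3, form $h\in F$ as follows. Put $f$ in the anchor position of $p$. In position $i\in I$, put $f$ if $y_i=o$ and $g_i$ otherwise.

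For $i\in I$, the value $h(x_i)$ is $o$ if $y_i=o$, and is a fixed label different from $o$ otherwise. Hence $h(x_i)=y_i$ with probability $2/\kappa$. For $i\notin I$ that probability is $1/\kappa$, because $h$ does not depend on $y_i$. Therefore $R_t(F)\ge\mathrm E\,\#I/\kappa\ge tr/\kappa^3$. Lemma 3.1 completes the proof. □

The converse uses a thinned version of the counterexample in [BeCaMoPa92].

**Theorem 4.2** *If $\Omega$ is not sensitive, then under the uniform distributions there exist:*

1. *an $\Omega$-closed family that satisfies C4, but has $U(t)\ge1/4$ for all $n\ge5$ and $t\le2^{\lfloor(n-1)/2\rfloor}$;*
2. *an $\Omega$-closed family that satisfies C3 but not C1.*

**Proof.** Choose $b\ne a$ and $k$ such that $[\Omega]$ has no $(b,a,k)$-detector with anchor $b$.

1\. Let $q=2^{\lfloor(n-1)/2\rfloor}$. Ignoring one bit if necessary, view the domain as two $q\times q$ grids. A *generator* is a concept that equals $b$ everywhere except at no more than one point in each row of the second grid, where it equals $a$. Let $F_n$ consist of all $p(g_1,\dots,g_s)$ with $p\in[\Omega]$ and $g_1,\dots,g_s$ generators. This class is $\Omega$-closed.

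Such a concept equals $o=p(b,\dots,b)$ on the first grid. We claim that it differs from $o$ at fewer than $k$ points in each row of the second. Suppose some row has $k$ such points. For each of them, consider the arguments of $p$ whose generator equals $a$ there. These $k$ sets of arguments are disjoint. Identify the arguments within each set, and identify all remaining arguments with an anchor. The result is a detector of the excluded kind, which proves the claim.

It follows that two concepts agreeing at one point of the first grid have distance at most $k/q$. For $\epsilon\ge k/q$, condition C4 therefore holds with $\lceil\log(1/\delta)\rceil$ examples. For $\epsilon<k/q$ we have $\ln\#F_n\le2q^2\ln\kappa\le2(k/\epsilon)^2\ln\kappa$, and C4 follows from a union bound over $F_n$.

Given a sample of size $t\le q$, choose a generator that equals $a$ at one sample point in every row of the second grid that the sample meets. The expected number of such rows is
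$$q\Bigl(1-\bigl(1-\tfrac1{2q}\bigr)^t\Bigr)\ge\frac t2-\frac{t^2}{8q}\ge\frac{3t}8 .$$
The generator equals $a$ with probability at most $1/(2q)$. Hence $U(t)\ge3/8-1/(2q)\ge1/4$ for $q\ge4$.

2\. Now take as generators the concepts that equal $b$ except for at most one value $a$ in the whole domain. By the same argument, each generated concept differs from a constant at fewer than $k$ points. Thus $\log\#F_n=O(n)$, which gives C2 and C3. When the target is the constant $b$, consistent concepts disagree at every point outside the sample. So C1 fails. □

We can now state the main result.

**Theorem 4.3** *For any set $\Omega$ of operations on a finite label set, the following statements are equivalent:*

1. *$\Omega$ is sensitive.*
2. *For every $\Omega$-closed family, conditions C1–C5 are equivalent.*
3. *Every polynomial-sample learnable $\Omega$-closed family is polynomially uniformly convergent.*

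**Proof.**

- 1 $\Rightarrow$ 2. Under C5, Lemma 2.1 makes the right side of (6) polynomial in $n,1/\epsilon$. Theorem 4.1 then gives C3, and Lemma 4.3 gives C1. Theorem 3.1 supplies the remaining implications.
- 2 $\Rightarrow$ 3 is immediate.
- 3 $\Rightarrow$ 1 follows from part 1 of Theorem 4.2. □

## 5 Polynomial uniform convergence and polynomial-sample learnability: Boolean case

Let $A=\{0,1\}$. We say that $\Omega$ has

- *type I* if $[\Omega]$ contains $x\oplus y\oplus z$, or both $\wedge$ and $\vee$;
- *type III* if it consists of conjunctions and constants, or of disjunctions and constants, or of operations depending on at most one argument;
- *type II* otherwise.

We use three facts from Post's list of all Boolean clones [Po41]; see also [BoCrReVo03].

P1. If $\Omega$ does not have type III, then $[\Omega]$ contains at least one of $x\oplus y\oplus z$, $\mathrm{maj}(x,y,z)$, $x\wedge(y\vee z)$ and $x\vee(y\wedge z)$.

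P2. If $\Omega$ has type II, there is a label $a$ with the following property. For every $p\in[\Omega]$, any two inputs mapped to $a$, not necessarily distinct, have a common coordinate equal to $a$.

P3. If $[\Omega]$ contains $\wedge$ and $\vee$ but not $x\oplus y\oplus z$, then all its operations are monotone.

**Lemma 5.1** *$\Omega$ is sensitive if and only if it has type I. If it has type I or II, it is weakly sensitive.*

**Proof.** Parities of an odd number of arguments give detectors for both pairs of labels and both anchors. Disjunctions give $(0,1,k)$-detectors and conjunctions give $(1,0,k)$-detectors. So type I is sensitive.

For type II, take $a$ from P2 and let $b=1-a$. Each $p\in[\Omega]$ has $p(b,\dots,b)=b$, and maps at most one input with a single $a$ to $a$. So there is no $(b,a,2)$-detector with anchor $b$. For type III there is also no such detector: take $b=0$ for conjunctions and unary operations, and $b=1$ for disjunctions.

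For weak sensitivity we use P1. Parity has been dealt with. For majority, put $p_1=x_1$ and $p_{j+1}=\mathrm{maj}(x_0,p_j,x_{j+1})$. This computes a disjunction when $x_0=1$ and a conjunction when $x_0=0$, as required. The clone of $x\wedge(y\vee z)$ contains $x_0\wedge(x_1\vee\dots\vee x_k)$, which serves for $a=1$. It also contains $x_1\wedge\dots\wedge x_k$, which serves for $a=0$. The last operation in P1 is dual. □

**Theorem 5.1** *Let $\Omega$ have type I or II, let $F$ be $\Omega$-closed, and let $t$ satisfy (6). Then, for every target, the expected error of the worst consistent concept of $F$ is at most $6\epsilon$.*

**Proof.** Let $f$ be the target, let $g$ be a worst consistent concept, and let $\lambda$ be the law of $g$. Apply Lemma 4.2 in case (b). For a cell $V$, let $Z_V$ be the set of points that are relevant but not doubtful.

Let $V$ be the cell of $g$. With probability at least $1-\epsilon$, $g$ differs from $f$ throughout $Z_V$, so the sample misses $Z_V$. The probability that the sample misses any of the sets $Z_{V'}$ with $P(Z_{V'})>\epsilon$ is at most $Ke^{-\epsilon t}\le\epsilon$. Hence $\mathrm E\,P(Z_V)\le3\epsilon$, and
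$$\mathrm E\,d(f,g)\le\mathrm E\,d(g,b_V)+\mathrm E\,P\{b_V\ne f\}\le\alpha+2\epsilon+3\epsilon\le6\epsilon.\qquad\square$$

Choosing a consistent concept requires no knowledge of $P$. This bears on a conjecture of Benedek and Itai [BeIt91], that a uniform bound on covers suffices for learning when the distribution is an unknown member of a given set. Dudley, Kulkarni, Richardson and Zeitouni [DuKuRiZe94] refuted it in general. The next lemma shows that its polynomial form fails for type III.

**Lemma 5.2** *If $\Omega$ has type III, there are $\Omega$-closed classes $F_n$ and sets $\mathcal P_n$ of distributions such that:*

1. *$\log N(\epsilon)\le\max\{3,\epsilon^{-2}\}$ under every $P\in\mathcal P_n$;*
2. *for some choice of $P_n\in\mathcal P_n$, condition C4 fails;*
3. *no single algorithm learns with polynomial samples under all the distributions in $\mathcal P_n$.*

**Proof.** Let $\mathbb K$ be the field with $q=2^{\lfloor n/2\rfloor}$ elements, for $n\ge2$, and let $m=\lfloor\sqrt q\rfloor$. View the domain as $\mathbb K^2$, ignoring one bit if necessary. Fix a balanced function $\chi:\mathbb K\to\{0,1\}$. For a polynomial $v$ of degree less than $m$, let $P_v$ be uniform on its graph, and let
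$$Y_v=\{(z,v(z))\mid\chi(v(z+1))=1\}.$$
Let $\mathcal P_n$ be the set of all $P_v$.

Let $\mathcal G$ consist of the sets $Y_v$, all sets with fewer than $m$ points, and the whole domain. Two distinct graphs share fewer than $m$ points, so $\mathcal G$ is closed under conjunctions and constants. According to the three subcases of type III, let $F_n$ be $\mathcal G$, the class of its complements, or the union of these two classes. By complementation it suffices to consider the first and third.

1\. Under $P_v$, every concept is within distance $q^{-1/2}$ of $\emptyset$, $Y_v$, or one of their complements. For $\epsilon<q^{-1/2}$ we have $\log N(\epsilon)\le q<\epsilon^{-2}$.

2\. Let $v$ be a constant with $\chi(v)=1$, and let the target be $Y_v$. For $t<m$, the set of sample points is a consistent concept with error at least $1-q^{-1/2}$.

3\. Choose $v$ uniformly, with distribution $P_v$ and target $Y_v$, and suppose $2t+2\le m$. Condition on the first coordinates $z_1,\dots,z_t$ of the sample and $z$ of a test point. The labelled sample and the test point depend only on the values of $v$ at $z$, the $z_i$ and the $z_i+1$.

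Except with probability $2t/q$, the element $z+1$ is none of these. Any $m$ values of $v$ at distinct points are independent and uniform, so the test label is then a fair coin. Every algorithm thus has expected error at least $\frac12(1-2t/q)$ for some $v$. □

**Theorem 5.2** *Let $\Omega$ be a set of Boolean operations, and consider all $\Omega$-closed families.*

- *For type I, conditions C1–C5 are equivalent.*
- *For type II, C5 implies C4, but C4 does not imply C3, and C3 does not imply C1.*
- *For type III, none of these three implications holds.*

*Moreover, the following criterion is valid for all $\Omega$-closed classes $F_n$ and all sets $\mathcal P_n$ of distributions exactly when $\Omega$ has type I or II: one algorithm learns with polynomial samples under every $P\in\mathcal P_n$ if and only if $\sup_{P\in\mathcal P_n}\log N(\epsilon)$ is bounded by a polynomial in $n,1/\epsilon$.*

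**Proof.** Lemma 5.1 and Theorems 4.2 and 4.3 settle type I, and give the failures of C4 $\Rightarrow$ C3 and C3 $\Rightarrow$ C1 for the other types. For types I and II, Lemma 2.1 and Theorem 5.1 give C5 $\Rightarrow$ C4. They also give the criterion, because (6) depends on the distribution only through $N(\alpha)$. For type III both statements fail by Lemma 5.2. □

Theorem 4.1 uses covers finer than $\epsilon$ by a factor of order $n$. We finish by deciding when this loss is necessary. The first part below is standard linear algebra. The second uses the expander construction of partial orders due to Fox [Fo06].

**Theorem 5.3** *Let $\Omega$ have type I.*

1. *Suppose $x\oplus y\oplus z\in[\Omega]$ and $F$ is $\Omega$-closed. If some algorithm has expected error at most $\epsilon$ from $s$ examples on every target, then $N_{[\,]}(2\epsilon)\le2^s$. Hence $U(t)\le2\epsilon+O(\sqrt{(s+1)/t})$.*
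2. *Otherwise there are a constant $c$ and an $\Omega$-closed family, with uniform distributions, such that for large $n$ we have $N(c/n)\le n+1$, while $U(t)\ge1/2$ for all $t\le2^{n/3}$.*

**Proof.** 1. The class $F$ is an affine space over the field with two elements. So the set $Z$ of points whose labels are not determined by the labelled sample depends only on the sample points. For a uniformly random target, each label in $Z$ is a fair coin given the examples. Therefore $\mathrm E\,P(Z)\le2\epsilon$.

Fix sample points with $P(Z)\le2\epsilon$. Their labellings, at most $2^s$ in number, give the required brackets. Lemma 2.2 bounds $U(t)$.

2\. We use expander graphs [HoLiWi06]. There are constants $\Delta$ and $\gamma>0$ such that every sufficiently large vertex set carries a graph of degree at most $\Delta$ with the following property: a set containing at most half of the vertices grows by a factor of at least $1+\gamma$ when its neighbours are added.

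Let $L$ be the largest power of two with $(\Delta+1)^L\le2^{n/2}$. Then $L=\Theta(n)$ and $L\le n$. View the domain as $L$ layers, each a copy of such a graph on $2^n/L$ vertices. Define a partial order by
$$(i,v)\preceq(j,v')\iff\mathrm{dist}(v,v')\le j-i .$$
Let $F_n$ be the class of upward closed sets. By P3 it is $\Omega$-closed.

Let $\mu_i$ be the density of an upward closed set in layer $i$. These densities are nondecreasing. If $\mu_i\le1/2$, expansion gives $\mu_{i+1}\ge(1+\gamma)\mu_i$. If $\mu_{i+1}\ge1/2$, expansion of the complement gives $1-\mu_i\ge(1+\gamma)(1-\mu_{i+1})$. Summing two geometric series,
$$\sum_i\min\{\mu_i,1-\mu_i\}\le\frac{1+\gamma}{\gamma}.$$
Every concept is therefore within distance $(1+\gamma)/(\gamma L)$ of one of the $L+1$ sets formed by a final segment of layers. This proves the bound on covers.

On the other hand, at most $L(\Delta+1)^L\le n2^{n/2}$ points lie above any given point. The upward closure of a $t$-sample has frequency $1$ and probability at most $tn2^{-n/2}$. For $t\le2^{n/3}$ and large $n$, this is at most $1/2$. □

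## 6 Conclusions and open problems

On $\{0,1\}^n$, the difference between polynomial-sample learnability and polynomial uniform convergence is the difference between covers and brackets. For a fixed finite label set, closure under a set of operations removes this difference, for all classes and distributions, exactly when the set is sensitive. For Boolean operations we have decided every implication among the five conditions of Definition 2.1.

Three questions remain. With more than two labels, we do not know which operations make learnability equivalent to solid learnability. In that case we also have no procedure for deciding sensitivity from the tables of finitely many operations. Finally, although the accuracy of order $1/n$ in Theorem 4.1 is optimal for constant $\epsilon$, we have not determined whether the factor $\ell^2/\epsilon^3$ in the sample size is necessary.

## References

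[BaJaKuSi04] Z. Bar-Yossef, T.S. Jayram, R. Kumar, D. Sivakumar. "An information statistics approach to data stream and communication complexity". *J. Comput. System Sci.* **68** (2004).

[BaMoSa15] J. Balogh, R. Morris, W. Samotij. "Independent sets in hypergraphs". *J. Amer. Math. Soc.* **28** (2015).

[BeBeMa89] S. Ben-David, G. Benedek, Y. Mansour. "A parametrization scheme for classifying models of learnability". *Proc. 1989 Workshop on Computational Learning Theory* (1989).

[BeCaMoPa92] A. Bertoni, P. Campadelli, A. Morpurgo, S. Panizza. "Polynomial uniform convergence and polynomial-sample learnability". Technical Report TR-92-077, International Computer Science Institute (1992).

[BeIt91] G. Benedek, A. Itai. "Learnability with respect to fixed distributions". *Theoret. Comput. Sci.* **86** (1991).

[BlEhHaWa89] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. "Learnability and the Vapnik–Chervonenkis dimension". *J. ACM* **36** (1989).

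[BoCrReVo03] E. Böhler, N. Creignou, S. Reith, H. Vollmer. "Playing with Boolean blocks, part I: Post's lattice with applications to complexity theory". *SIGACT News* **34** (4) (2003).

[CaSa24] M. Campos, W. Samotij. "Towards an optimal hypergraph container lemma". Preprint (2024).

[DaJe03] V. Dalmau, P. Jeavons. "Learnability of quantified formulas". *Theoret. Comput. Sci.* **306** (2003).

[Du99] R.M. Dudley. *Uniform Central Limit Theorems*. Cambridge University Press (1999).

[DuKuRiZe94] R.M. Dudley, S. Kulkarni, T. Richardson, O. Zeitouni. "A metric entropy bound is not sufficient for learnability". *IEEE Trans. Inform. Theory* **40** (1994).

[Fo06] J. Fox. "A bipartite analogue of Dilworth's theorem". *Order* **23** (2006).

[GoHaMoSh23] S. Goel, S. Hanneke, S. Moran, A. Shetty. "Adversarial resilience in sequential prediction via abstention". *Advances in Neural Information Processing Systems* **36** (2023).

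[Ha13] R. van Handel. "The universal Glivenko–Cantelli property". *Probab. Theory Related Fields* **155** (2013).

[HoLiWi06] S. Hoory, N. Linial, A. Wigderson. "Expander graphs and their applications". *Bull. Amer. Math. Soc.* **43** (2006).

[IdMaMcVaWi10] P. Idziak, P. Marković, R. McKenzie, M. Valeriote, R. Willard. "Tractability and learnability arising from algebras with few subpowers". *SIAM J. Comput.* **39** (2010).

[Li88] N. Littlestone. "Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm". *Machine Learning* **2** (1988).

[Po41] E. Post. *The Two-Valued Iterative Systems of Mathematical Logic*. Annals of Mathematics Studies 5, Princeton University Press (1941).

[RiSl88] R. Rivest, R. Sloan. "Learning complicated concepts reliably and usefully". *Proc. AAAI-88* (1988).

[SaTh15] D. Saxton, A. Thomason. "Hypergraph containers". *Invent. Math.* **201** (2015).

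[Ta87] M. Talagrand. "The Glivenko–Cantelli problem". *Ann. Probab.* **15** (1987).

[Va84] L.G. Valiant. "A theory of the learnable". *Communications of the ACM* **27** (1984).

[VaCh71] V.N. Vapnik, A.Ya. Chervonenkis. "On the uniform convergence of relative frequencies of events to their probabilities". *Theory Probab. Appl.* **16** (1971).

[VaVa86] L.G. Valiant, V.V. Vazirani. "NP is as easy as detecting unique solutions". *Theoret. Comput. Sci.* **47** (1986).
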